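\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}
\theoremstyle{definition}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{defin}[thm]{\bf Definition}
\newtheorem{lemma}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\numberwithin{equation}{section}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\Om}{\Omega}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\wn}[1]{\|#1\|_*}
\newcommand{\sn}[1]{\|#1\|_{\rm s}}

\title{Breakdown time of the hydrodynamic limit for a generalized contact process at threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} The generalized contact process with states $0,\dots,k$ and a Kac interaction of range $\ga^{-1}$ follows its hydrodynamic equations on bounded time intervals. We determine how long this lasts when $k\ge2$, $d\le3$, the kernel is smooth and translation invariant, and the initial densities are constant and at a nondegenerate extinction threshold. On $\mathbb Z^d$ there is a sharp time
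$T={\rm const}\,(\ga^{-d}/\log\ga^{-1})^{2/(8-d)}$.
With probability tending to one, the local densities stay within $O(1/T)$ of the hydrodynamic solution, in a weak norm, up to time $(1-\eps)T$, and they depart from it by an amount of order one before time $(1+\eps)T$. The constant is identified through a blow-up problem for $\partial_tv=\Delta v+v^2+f$. On a fixed macroscopic torus the relevant scale is $\ga^{-d/4}$ instead. The breakdown time is then random, and we compute its limit law.

\section{Introduction}

A hydrodynamic limit replaces a large random system by a deterministic equation over a bounded interval of time. The long time behavior of the equation describes the particles only if this interval may grow with the size of the system, and one would like to know how fast it may grow. For Kac potentials of range $\ga^{-1}$ the classical obstruction is linear instability: Glauber dynamics leaves an unstable equilibrium after a time of order $\log\ga^{-1}$ \cite{DOPT}.

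We study this question for the generalized contact process of Chariker, De Masi, Lebowitz and Presutti \cite{CDLP}. An individual, or neuron, must receive $k$ inputs to become infectious, and it keeps the inputs received so far for an unlimited time. In \cite{CDLP} the macroscopic equations are derived on a fixed torus and for bounded times. Chariker and Lebowitz \cite{CL} solved them for spatially uniform data. They found that, in contrast with the case $k=1$, the infection may die out although a stable active state exists.

We take uniform data on the edge of the extinction region. Such data exist for all $k\ge2$ and all infection rates $\la>2$, and can be chosen to satisfy the hypotheses of \cite{CDLP}. Along the macroscopic solution the infectious density decays like $t^{-2}$, and there is no exponential instability. However, the fluctuations created at early times remain stored in the noninfectious states, and they act as a frozen random source.

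Write $N=\ga^{-d}$, let $d\le3$, and let the kernel be translation invariant. On $\mathbb Z^d$ we prove that the hydrodynamic description holds up to, and fails at, the time
\[
T\sim{\rm const}\,(N/\log N)^{2/(8-d)},
\]
with the same constant in the upper and the lower bound. Up to logarithms this is $\ga^{-2/7}$, $\ga^{-2/3}$ and $\ga^{-6/5}$ for $d=1,2,3$. The infection restarts in a rare and distant region where the source is large, and it spreads from there at positive speed. The same result holds on tori of macroscopic side $N^{\alpha+o(1)}$ with $\alpha>1/(8-d)$. For $\alpha<1/(8-d)$, which includes the fixed torus of \cite{CDLP}, the breakdown time is random and we find its law. Hence the limit in \cite{CDLP} cannot be extended, for all the data allowed there, to times $c\ga^{-d/4}$ for any $c>0$. We do not treat $d\ge4$, and we do not claim that threshold data are the first to fail among all initial profiles.

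The closest earlier work concerns bootstrap percolation. Without spatial structure, a tangency of the mean field curve gives a Gaussian critical window and a long bottleneck. See Janson, {\L}uczak, Turova and Vallier \cite{JLTV} for random graphs, and Biskup and Schonmann \cite{BS} for the bottleneck on trees. Our result for small tori has this mechanism. For finite dimensions, a quadratic equation with a quenched random source, and the special role of dimension $8$, were proposed on field theoretic grounds by Rizzo \cite{Rizzo}; see also \cite{NBT} on spinodals with disorder. The idea that a distant droplet sets the relaxation time is familiar from \cite{AL,DS}, and local outbreaks for long range bootstrap percolation are studied in \cite{FS}. To our knowledge the sharp time above has not been obtained for any of these models, and no breakdown time has been published for the generalized contact process.

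Section \ref{s2} defines the model and Section \ref{s3} states the results. Sections \ref{s4} and \ref{s5} contain an exact identity and the probability estimates. Validity before time $T$ is proved in Section \ref{s6}, and breakdown in Sections \ref{s7} and \ref{s8}. Section \ref{s9} treats small tori. Two appendices deal with the random walk and with the limit equation.

\section{The model}\label{s2}

{\bf The region.} Throughout, $d\in\{1,2,3\}$, $k\ge2$, $\ga=2^{-n}$ and $N=\ga^{-d}$. We use macroscopic units. The sites form the torus $\Om_\ga=\ga\mathbb Z^d/L\mathbb Z^d$, where $L$ is an integer which may depend on $\ga$, or $L=\infty$. Functions on the torus are regarded as periodic functions, and
$\langle\phi,f\rangle=N^{-1}\sum_{x\in\ga\mathbb Z^d}\phi(x)f(x)$.

\medskip
{\bf The Kac potential.} Let $J\in C^\infty(\mathbb R^d)$ be an even probability density supported in the ball $B(0,R)$, and let $\Sigma$ be its covariance matrix. We assume $L>10(R+1)$ and set
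\[
\cJ f(x)=\frac{\langle J(x-\cdot),f\rangle}{\langle J,1\rangle},\qquad P_t=e^{t(\cJ-1)}.
\]

{\bf The time evolution.} Let $U_t(x)\in\{0,\dots,k\}$ and $\eta_t(x)=\one_{U_t(x)=k}$. A site in state $k$ jumps to $0$ at rate $1$. A site in state $i<k$ jumps to $i+1$ at rate $I_t(x)=\la\cJ\eta_t(x)$. The variables $U_0(x)$ are independent with a common law $p=(p_0,\dots,p_k)$.

\medskip
{\bf The macroscopic solution.} For constant data the equations of \cite{CDLP} are the forward equations for the law $\rho_t(i)$ of a single chain $U^0_t$. This chain moves as above, with $I_t$ replaced by $\bar I_t=\la\bar\eta_t$, where $\bar\eta_t=\rho_t(k)$. As observed in \cite{CL}, the equations become linear in the variable $\bar h_t=\int_0^t\bar I_s\,ds$, which we call the {\em dose}. Namely $\rho_t(i)=V_i(\bar h_t)$, where $V_i(0)=p_i$ and
\begin{equation}\label{lin}
V_0'=\la^{-1}-V_0,\qquad V_i'=V_{i-1}-V_i\quad(0<i<k),\qquad V_k'=V_{k-1}-\la^{-1}.
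\end{equation}
For real $a$ put
\[
G_i(a)=e^{-a}\sum_{j=0}^{k-1-i}\frac{a^j}{j!},\qquad G=G_0,\qquad g(a)=-G'(a)=\frac{e^{-a}a^{k-1}}{(k-1)!}.
\]
Then $G_k=0$ and $G_i'=G_{i+1}-G_i$ for $i<k$. Writing $V=V_k$, we have
\begin{equation}\label{V}
V(a)=1-\sum_ip_iG_i(a)-\frac1\la\int_0^aG,\qquad \frac{d\bar h_t}{dt}=\la V(\bar h_t).
\end{equation}

\begin{defin}{\bf The initial condition.}
We call $p$ a {\em threshold datum} if $p_k>0$, the function $V$ has a first positive zero $h^*$, and
\[
V'(h^*)=0,\qquad b:=\tfrac\la2V''(h^*)>0.
\]
\end{defin}

Threshold data with all $p_i>0$ exist whenever $\la>2$. Take a probability vector $q$ with $q_k=0$, $q_{k-1}=1/\la<q_{k-2}$ and all other entries positive, and solve \eqref{lin} backwards from $q$ over a short interval. Since $V''=V_{k-2}-V_{k-1}$, the result is a threshold datum.

Another example, for $\la>k$, is a healthy population with a critical fraction of infectious individuals, $p=(1-s,0,\dots,0,s)$. Here $V(\infty)=1-k/\la>0$, and $\inf_{a\ge0}V$ is negative for $s=0$ and positive for $s=1$. It therefore vanishes for some $s$. The zero is nondegenerate because $V'=G\,[(1-s)g/G-1/\la]$ and $(g/G)'>0$ on $(0,\infty)$.

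For a threshold datum \eqref{V} gives, as $t\to\infty$,
\begin{equation}\label{asym}
h^*-\bar h_t\sim\frac1{bt},\qquad \bar\eta_t\sim\frac1{\la bt^2},\qquad V'(\bar h_t)=O(1/t).
\end{equation}
The strength of the frozen noise is
\[
\sigma^2={\rm Var}\int_0^\infty G(h^*-\bar h_s)\one_{U^0_s=k}\,ds .
\]
The integral is dominated by a sum of $1+{\rm Poisson}(h^*)$ exponential variables. It is zero with positive probability and positive with positive probability. Thus $0<\sigma<\infty$.

\medskip
{\bf The error.} We measure the distance from the macroscopic solution by
\[
D_\ga(t)=\max_i\,\sup_\phi\big|\langle\phi,\one_{U_t=i}-\rho_t(i)\rangle\big|,
\]
where $\phi\in C^4(\mathbb R^d)$ and all its derivatives of order $0,\dots,4$ are bounded by $e^{-|r|}$. The error tends to zero if and only if the empirical densities in every fixed macroscopic cube approach $\rho_t$.

\section{The limit equation and the results}\label{s3}

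For $f\in L^2(\mathbb R^d)$, independent of time, consider
\begin{equation}\label{pde}
\partial_tv=\Delta v+v^2+f,\qquad v(t,\cdot)+1/t\to0\quad\text{as }t\downarrow0 .
\end{equation}
By this we mean that $v=W-1/t$, where
\begin{equation}\label{mild}
W=\cK(f+W^2),\qquad \cK\phi(t)=\int_0^t(s/t)^2e^{(t-s)\Delta}\phi(s)\,ds .
\end{equation}
Since $d\le3$, we have $|\cK f(t)|\le C\|f\|_2t^{1-d/4}$. By contraction there is a unique maximal solution $W_f$ on an interval $[0,t_f)$, continuous and bounded on each shorter interval. If $t_f<\infty$, it is unbounded as $t\uparrow t_f$. Let $v_f=W_f-1/t$, and let
\[
K_d=\sup\big\{A:\ \text{the $W_f$ with $\|f\|_2\le A$ exist and are uniformly bounded on }[0,1]\times\mathbb R^d\big\}.
\]
The following lemma is proved in Appendix \ref{aB}.

\begin{lemma}\label{lpde}
We have $0<K_d<\infty$. Moreover:

(a) For $\tau<1$ there is $C_\tau$ such that $|W_f(t,r)|\le C_\tau t^{1/4}$ whenever $\|f\|_2\le K_d$ and $t\le\tau$.

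(b) There is $c>0$ with the following property. For each $\tau\in(1,2)$ and all large $\Lambda$ there are $f$ with $\|f\|_2<K_d$ and $t_*\in(\frac12,\tau]$, $t_*<t_f$, such that $v_f(t_*,\cdot)\ge\Lambda$ on $B(0,c\Lambda^{-1/2})$.
\end{lemma}

In both theorems $d\le3$, $k\ge2$, $p$ is a threshold datum, and $\log L/\log N\to\alpha\in[0,\infty]$ as $\ga\to0$. The infinite lattice has $\alpha=\infty$. We put $\alpha_d=1/(8-d)$.

\begin{thm}\label{main}
Let $\alpha>\alpha_d$, let $H=d\min\{\alpha-\alpha_d,\alpha_d\}$, and define
\begin{equation}\label{T}
T=\left(\frac{K_d^2\,\sqrt{\det(\Sigma/2)}}{2H\la^2b^2\sigma^2}\ \frac N{\log N}\right)^{2/(8-d)}.
\end{equation}
There is $\delta_0>0$ such that for every $\eps\in(0,1)$, with a suitable constant $C_\eps$,
\begin{align}
&\lim_{\ga\to0}\mathbb P\Big[\sup_{t\le(1-\eps)T}D_\ga(t)\le C_\eps/T\Big]=1,\label{before}\\
&\lim_{\ga\to0}\mathbb P\Big[\sup_{t\le(1+\eps)T}D_\ga(t)>\delta_0\Big]=1.\label{after}
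\end{align}
\end{thm}

\begin{thm}\label{small}
Let $\alpha<\alpha_d$, for instance let $L$ be fixed, and define $T=(NL^d)^{1/4}(\la b\sigma)^{-1/2}$. There is $\delta_0>0$ such that for all $\delta\in(0,\delta_0]$ and $\tau>0$
\[
\lim_{\ga\to0}\mathbb P\Big[\sup_{t\le\tau T}D_\ga(t)>\delta\Big]=\mathbb P\big[\mathcal N>\pi^2/\tau^2\big],
\]
where $\mathcal N$ is a standard Gaussian variable.
\end{thm}

\medskip
\centerline{Sketch of the proof of Theorem \ref{main}}
\nopagebreak
\medskip

Let $h_t(x)$ be the dose received by the site $x$. An exact identity shows that $v=h-h^*$ approximately solves
$\partial_tv=(\cJ-1)v+bv^2+\la\cJ\zeta$,
where the $\zeta(x)$ are independent and do not depend on time. At time $T$ the deterministic terms are of order $T^{-2}$. The average of $\zeta$ over the diffusive length $\sqrt T$ is of order $N^{-1/2}T^{-d/4}$. Balancing the two gives the exponent $2/(8-d)$.

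There are $N^{H+o(1)}$ diffusive boxes close enough to influence the origin. The time \eqref{T} is chosen so that the rescaled noise profiles seen in these boxes fill out exactly the ball of radius $K_d$ in $L^2$. None of them causes blow-up before time $T$, which gives \eqref{before}. Shortly after $T$, one of them makes $v$ a large multiple of $1/T$.

From then on the approximate equation is not available, and the process is not attractive. We bound the dose from below by auxiliary processes in which each site is infectious at most once. These are monotone. They carry the dose from the scale $1/T$ to order one by repeated doubling, and then transport it to the origin.

\section{A realization of the process}\label{s4}

Until Section \ref{s9} we are in the setting of Theorem \ref{main} and consider times $t\le2T$. For small $\ga$ we have $N^{1/5}\le T\le N^{2/5}$, so that $N^{-0.48}\le T^{-6/5}$. Constants $c,C$ do not depend on $\ga$. Unless we say otherwise, terms $o(\cdot)$ are uniform in space and time. We write w.h.p.\ for ``with probability tending to one''.

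\medskip
{\bf Reduction to a finite torus.} Suppose $L>L'=\lceil T\log N\rceil$. Build the processes with sides $L$ and $L'$ from the same initial values, recovery clocks and infection arrows in the box of side $L'$ centered at $0$, except within distance $R$ of its boundary. A discrepancy at a site of $B(0,L'/4)$ before time $2T$ requires a time ordered chain of $n=\lfloor cL'\rfloor$ arrows ending there. The expected number of such chains is at most $(2\la T)^n/n!$. So w.h.p.\ there is no such discrepancy, and the two errors $D_\ga$ differ by at most $Ce^{-L'/8}$. We may therefore assume $L\le L'$. Then
\begin{equation}\label{boxes}
(L/\sqrt T)^d=N^{H+o(1)}.
\end{equation}

{\bf The clocks.} Give each site a recovery clock of rate one and a unit Poisson process $\Pi_x$ on $\mathbb R_+^2$. At a point $(s,a)\in\Pi_x$ the site is raised if $U_{s-}(x)<k$ and $a\le I_{s-}(x)$. Using the same clocks and initial values, with $\bar I_s$ in place of $I_{s-}(x)$, we obtain independent copies $U^0_t(x)$ of the chain $U^0$. Define
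\[
u_t=\int_0^t\eta_s\,ds,\quad h_t=\la\cJ u_t,\quad y_t=u_t-\bar h_t/\la,\quad w_t=h_t-\bar h_t,\quad z_t=u_t-h_t/\la .
\]
Thus $\partial_th=I$, $w=\la\cJ y$ and $z=(1-\cJ)y$.

\medskip
{\bf An exact identity.} For $a\in\mathbb R$, omitting the site from the notation, let
\begin{equation}\label{Z}
Z_t(a)=G_{U_t}(a-h_t)-\sum_ip_iG_i(a)-\int_0^tG(a-h_s)\,du_s .
\end{equation}
This is a centered martingale. Indeed, since $G_i'=G_{i+1}-G_i$, the drift due to $h_t$ cancels the compensator of the upward jumps, and the integral compensates the recoveries. We define $Z^0_t(a)$ in the same way from $U^0$ and $\bar h$. As a function of $a$,
\begin{equation}\label{rank}
Z_t(a)=\sum_{j<k}a^je^{-a}Z^{(j)}_t ,
\end{equation}
where the $Z^{(j)}$ are martingales.

In \eqref{Z} substitute $du=dh/\la+dz$ and integrate the term with $dz$ by parts. By \eqref{V},
\begin{equation}\label{id}
1-G_{U_t}(a-h_t)=V(a)+\frac1\la\int_0^{a-h_t}G-G(a-h_t)z_t+\cR_t(a)-Z_t(a),
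\end{equation}
where
\[
\cR_t(a)=\int_0^tg(a-h_s)I_sz_s\,ds .
\]
This holds for all $a$ simultaneously, so $a$ may be random and may depend on the site. The choice $a=h_t$ gives
\begin{equation}\label{dy}
\partial_ty_t=\eta_t-\bar\eta_t=V(h_t)-V(\bar h_t)-z_t+\cR_t(h_t)-Z_t(h_t).
\end{equation}

{\bf Two norms.} For a function on the lattice, let $\sn\psi$ be the infimum of the $C^4$ norms of its extensions to $\mathbb R^d$. Let $\wn f$ be the supremum of $|\langle\phi,f\rangle|$ over all $\phi$ with $\|\phi\|_{C^4}\le1$ and support in some unit ball. Then
\begin{equation}\label{norms}
\wn f\le C\|f\|_\infty,\qquad \sn{\cJ f}\le C\wn f,\qquad \wn{\psi f}\le C\sn\psi\wn f .
\end{equation}
Composition with a smooth function is Lipschitz on $\sn\cdot$-bounded sets. For $f\ge0$, the norm $\wn f$ is comparable to the largest average of $f$ over a unit cube. Finally,
\begin{equation}\label{local}
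\Big\|\int_{s_1}^{s_2}I_sf_s\,ds\Big\|_*\le C\wn{u_{s_2}-u_{s_1}}\sup_{s_1\le s\le s_2}\wn{f_s}.
\end{equation}
To see this, note that on a given unit ball the $C^4$ norm of $I_s$ is at most $C\langle\one_B,\eta_s\rangle$, where $B$ is the concentric ball of radius $R+1$, and integrate in $s$.

\section{Probability estimates}\label{s5}

We use Bernstein's inequality in the following form \cite[Lemma 2.1]{vdG}. If a martingale $X$ starts at $0$ and has jumps bounded by $\kappa$, then
\[
\mathbb P\big[X_t\ge a\text{ and }\langle X\rangle_t\le q\text{ for some }t\big]\le \exp\Big(-\frac{a^2}{2(q+\kappa a)}\Big).
\]

\begin{defin}
A {\em martingale field} is a family $m_t(x)$, $x\in\Om_\ga$, of compensated jump martingales in a common filtration, with continuous predictable brackets and no common jumps. The initial values are independent and centered. Initial values and jumps are bounded by a constant. The {\em size} of the field at time $t$ is $\wn{\mathbb Em_0^2+\langle m\rangle_t}$.
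\end{defin}

Put
\[
\beta_t=\frac1T\Big(\frac{1+t}T\Big)^{1/8},\qquad t_1=\sqrt{\log N}.
\]

\begin{lemma}\label{lmart}
Let $m$ be a martingale field and $N^{-1/2}\le q\le C$. Let $\omega(s,t)$ be deterministic, with $|\omega|,|\partial_t\omega|\le1$. With probability $1-O(1/N)$, at all times $t\le2T$ at which the size is at most $q$,
\[
{\rm(a)}\quad\wn{m_t}\le N^{-0.49},\qquad\quad
{\rm(b)}\quad\Big\|\int_0^t\omega(s,t)P_{t-s}\cJ m_s\,ds\Big\|_\infty\le C\sqrt q\,\beta_t .
\]
\end{lemma}

\noindent{\bf Proof.} Stop the field when its size exceeds $q$. Treat the initial values as martingale increments by revealing them one at a time.

Every unit ball lies in a cube $Q$ of side $4$ with integer vertices. Expanding the test function in the Fourier basis $e_n$ of $Q$ gives
\[
\wn{m_t}\le C\max_Q\sum_{n\in\mathbb Z^d}(1+|n|)^{-4}|\langle e_n\one_Q,m_t\rangle| .
\]
By Bernstein's inequality, $\sup_t|\langle e_n\one_Q,m_t\rangle|$ has $L^r$ norm at most $C_rN^{-1/2}$ for every $r<\infty$. The weights are summable and there are polynomially many cubes. So Markov's inequality gives (a).

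Let $\Gamma_s$ be the kernel of $P_s\cJ$ on the torus. At a fixed $(t,x)$, the expression in (b) is a stochastic integral $N^{-1}\sum_{x'}\int\psi_s(x')\,dm_s(x')$. The integrand is deterministic, and $|\psi_s(x')|\le\Psi(x'):=\int_0^t\Gamma_r(x-x')\,dr$. By \eqref{A1}, the bound $L^2\ge T$ and Minkowski's inequality,
\[
\Big(\sum_{Q}\sup_Q\Psi^2\Big)^{1/2}\le C\int_0^t(1+r)^{-d/4}dr\le C(1+t)^{1-d/4},
\]
where $Q$ now runs over the unit cubes of the torus. The bracket is thus at most $CqN^{-1}(1+t)^{2-d/2}$, and the jumps are at most $CN^{-1}(1+t)^{1-d/4}$. A union bound gives the estimate $C(q\log N/N)^{1/2}(1+t)^{1-d/4}$ at all sites and all times in $N^{-10}\mathbb N$. By (a) the time derivative is $O(T)$, so the estimate extends to all times. Since $(\log N/N)^{1/2}\le CT^{d/4-2}$, we obtain (b). \qed

\medskip
For a constant $M$ define the stopping time and the frozen noise
\[
S_M=2T\wedge\inf\{t:\wn{y_t}\ge M\beta_t\},\qquad \zeta=-Z^0_{t_1}(h^*).
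\]
Constants which depend on $M$ are written $C_M$. The variables $\zeta(x)$ are i.i.d., centered and bounded by $2+t_1$. Their variance tends to $\sigma^2$, because $U^0$ eventually stays in a state below $k$, so that $G_{U^0_t}(h^*-\bar h_t)\to1$.

\begin{lemma}\label{lbasic}
W.h.p.\ the following statements hold for all $t\le S_M$.

(a) For all $\psi,\psi'$ in a given $\sn\cdot$-bounded set,
\[
\wn{Z_t(\psi)}\le CN^{-0.49},\qquad \wn{Z_t(\psi)-Z_t(\psi')}\le CN^{-0.49}\sn{\psi-\psi'} .
\]

(b) $\max_i\wn{\one_{U_t=i}-\rho_t(i)}\le C\sup_{s\le t}\wn{y_s}+CN^{-0.49}$.

(c) $S_M>t_1$, and $\wn{y_t}+\|I_t-\bar I_t\|_\infty\le T^{-6/5}$ for $t\le t_1$.

(d) The field $Z_t(h^*)-Z^0_{t\wedge t_1}(h^*)$ has size at most $C/t_1$.

(e) Let $Y_t=-\la\int_0^t(\bar\eta_t/\bar\eta_s)P_{t-s}\cJ Z_s(\bar h_s)\,ds$. Then $|Y_t|\le C_1\beta_t$, with $C_1$ independent of $M$. Replacing $-Z_s(\bar h_s)$ by $\zeta$ changes $Y_t$ by $o(1/T)$.
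\end{lemma}

\noindent{\bf Proof.} For small $\ga$ we have $\wn{y_t}\le1$ up to $S_M$, so $\sn{h_t}+\wn{u_t}\le C$. The fields $Z^{(j)}$, stopped at $S_M$, then have bounded jumps and brackets at most $C(h_t+u_t)$. Their sizes are therefore bounded. Statement (a) follows from Lemma \ref{lmart}(a), \eqref{rank} and \eqref{norms}.

Take $a=h_t+\xi$ in \eqref{id}, with a constant $\xi\in[0,1]$. By \eqref{local} and (a),
\[
G_{U_t}(\xi)=1-V(\bar h_t+\xi)-\frac1\la\int_0^\xi G
\]
up to an error bounded as in (b). The right side equals $\sum_i\rho_t(i)G_i(\xi)$, because $\mathbb EZ^0_t(\bar h_t+\xi)=0$. The functions $G_0,\dots,G_{k-1}$ are linearly independent. This proves (b) for $i<k$, and summing gives the case $i=k$.

Since $\partial_ty=\eta-\bar\eta$, statement (b) and Gronwall's lemma bound both norms in (c) by $Ce^{Ct_1}N^{-0.49}$. This is less than $T^{-6/5}=o(\beta_0)$, which proves (c).

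Call $x$ bad if $\Pi_x$ has a point $(s,a)$ with $s\le t_1$ and $|a-\bar I_s|\le1/T$. These events are independent. So w.h.p.\ the bad sites have density at most $4t_1/T$ in each unit cube. At the other sites $U=U^0$ up to time $t_1$, by (c). There the bracket at time $t_1$ of the field in (d) is at most $Ct_1/T$, while at bad sites it is at most $Ct_1$. After $t_1$ the size grows by at most $C\wn{u_t-u_{t_1}}\le C/t_1+C_M/T$. This proves (d).

The bound on $Y_t$ follows from \eqref{rank}, \eqref{asym} and Lemma \ref{lmart}(b). In the replacement, the times $s\le t_1$ contribute $O(t_1N^{-0.49})$, by (a), (d) and Lemma \ref{lmart}(a). For $s>t_1$ write
\[
Z_s(\bar h_s)+\zeta=[Z_s(\bar h_s)-Z_s(h^*)]+[Z_s(h^*)-Z^0_{t_1}(h^*)].
\]
The first bracket is a combination of the $Z^{(j)}_s$ with coefficients $O(1/t_1)$. The second is the field in (d). By Lemma \ref{lmart}(b) both contribute $o(1/T)$. \qed

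\medskip
\centerline{\em The profiles of the frozen noise}
\medskip

Let $\mathsf A=(T\Sigma/2)^{1/2}$. When we rescale space by $\mathsf A$, lattice functions are taken to be constant on lattice cells. Put $\Phi_\ga(s,\cdot)=\la bT^2P_{sT}\cJ\zeta$. We say that {\em the noise has profile $f$ at the sites $x_\ga$} if
\[
\Phi_\ga(s,x_\ga+\mathsf Ar)\to e^{s\Delta}f(r)\quad\text{locally uniformly on }(0,2]\times\mathbb R^d .
\]
The next lemma is of the same kind as Strassen's functional law \cite{Strassen}. Its conclusions hold for every choice of one outcome, for each $\ga$, from events whose probability tends to one.

\begin{lemma}\label{lprofile}
(a) $|\Phi_\ga(s,x)|\le Cs^{-d/4}$ for all $s\in(0,2]$ and all $x$.

(b) Every sequence of sites $x_\ga$ has a subsequence along which the noise has a profile $f$ with $\|f\|_2\le K_d$.

(c) If $f$ is given in advance and $\|f\|_2<K_d$, then the noise has profile $f$ at some sites $x_\ga$ with $|x_\ga|=o(T)$.
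\end{lemma}

\noindent{\bf Proof.} Let $f_\ga(r)=\la bT^2\zeta(\mathsf Ar)$. A rescaled cell has volume $1/n$, where $n=N\det\mathsf A$. The definition \eqref{T} says that
\[
\frac{\la^2b^2\sigma^2T^4}n=\frac{K_d^2}{2H\log N}.
\]
For $\psi\in C_c(\mathbb R^d)$, the variable $\log N\int\psi f_\ga$ is a sum of independent centered terms which are uniformly $o(1)$. Expanding their logarithmic moment generating functions gives
\begin{equation}\label{mgf}
\frac1{\log N}\log\mathbb E\exp\Big(\log N\int\psi f_\ga\Big)\to\frac{K_d^2}{4H}\|\psi\|_2^2 .
\end{equation}
Next take any deterministic family of polynomially many functions $\psi$ on the rescaled torus, with $\|\psi\|_\infty\le CT^{3/2}$. By Bernstein's inequality, w.h.p.\ all of them satisfy
\begin{equation}\label{crude}
\Big|\int\psi f_\ga\Big|\le C\|\psi\|_2+Ct_1T^{-1/2}.
\end{equation}
By \eqref{A1} the rescaled kernel of $P_{sT}\cJ$ is bounded by $C\min\{s^{-d/2},T^{d/2}\}$. Its $L^2$ norm is thus at most $Cs^{-d/4}$. Apply \eqref{crude} to these kernels, for all sites and all $s\in N^{-10}\mathbb N$. This gives (a), since $|\partial_s\Phi_\ga|\le CT^3t_1$.

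Fix a countable $\mathbb Q$-vector space $\{\psi_j\}\subset C_c(\mathbb R^d)$ which is dense in $L^2$. Choose a grid of sites with rescaled mesh of order $1/\log N$. By \eqref{boxes} it has $N^{H+o(1)}$ points. By \eqref{mgf}, for $\psi_j\neq0$,
\[
\mathbb P\Big[\Big|\int\psi_jf_\ga\Big|>(1+\eps)K_d\|\psi_j\|_2\Big]\le N^{-(1+\eps)^2H+o(1)} .
\]
So if $j_\ga\to\infty$ slowly enough, then w.h.p.
\[
\Big|\int\psi_j(\cdot-r')f_\ga\Big|\le K_d\|\psi_j\|_2+1/j_\ga
\]
for all $j\le j_\ga$ and all rescaled grid points $r'$. Let $r'_\ga$ be the one nearest to $\mathsf A^{-1}x_\ga$. Along a subsequence these integrals, taken at $r'_\ga$, converge for every $j$. By the Riesz theorem the limits are $\int\psi_jf$ for some $f$ with $\|f\|_2\le K_d$.

To pass from the $\psi_j$ to $\Phi_\ga$, apply \eqref{crude} also to the differences between the kernels above and the functions $\psi_j(\cdot-r')$. For $(s,r)$ in a compact set, the rescaled kernels converge uniformly in $L^2$ to the heat kernels, by Lemma \ref{lwalk}(c) and the bound on their suprema. These heat kernels can be approximated in $L^2$, to any precision, by finitely many $\psi_j$. Hence the noise has profile $f$, which proves (b).

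For (c) choose $H'$ with $H\|f\|_2^2/K_d^2<H'<H$. We can place $\lfloor N^{H'}\rfloor$ sites at mutual rescaled distances at least $\log N$, all within distance $\sqrt TN^{H'/d+o(1)}=o(L\wedge T)$ of the origin. Fix $j$. For small $\ga$, the vectors $(\int\psi_i(\cdot-r')f_\ga)_{i\le j}$ attached to these sites are independent. The limit in \eqref{mgf} is finite and differentiable, so the G\"artner--Ellis lower bound \cite[Theorem 2.3.6]{DZ} applies. It shows that each vector lies within $1/j$ of $(\int\psi_if)_{i\le j}$ with probability at least $N^{-H\|f\|_2^2/K_d^2-o(1)}$. Thus w.h.p.\ one of them does. Let $j\to\infty$ slowly and conclude as in (b). \qed

\section{Proof of Theorem \ref{main}: validity before time $T$}\label{s6}

We work on the events of Lemmas \ref{lbasic} and \ref{lprofile}. We first control the memory term.

\begin{lemma}\label{lmem}
For $t\le S_M$, in the norm $\wn\cdot$,
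\begin{align}
&\cR_t(h_t)=(1-\cJ)B_t+o(T^{-2}),\qquad\text{where }\wn{B_t}\le C_M\beta_0,\label{mem1}\\
&\cR_t(h_t+\xi)-\cR_t(h_t)=o(\sn\xi/T)\qquad\text{for }\sn\xi\le C.\label{mem2}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Let $B_t=\int_0^tg(\bar h_t-\bar h_s)\bar I_sy_s\,ds$. Its bound follows from $\int_0^\infty\bar I_s\beta_s\,ds\le C\beta_0$. The difference $\cR_t(h_t)-(1-\cJ)B_t$ equals
\[
\int_0^t[g(h_t-h_s)-g(\bar h_t-\bar h_s)]\bar I_sz_s\,ds+\int_0^tg(h_t-h_s)(I_s-\bar I_s)z_s\,ds .
\]
The first integral has norm at most $C_M\beta_0/T=o(T^{-2})$.

For the second, $g(0)=0$ because $k\ge2$. Hence $\sn{g(h_t-h_s)}\le C_M/(1+s)$. Also $\sn{I_s-\bar I_s}\le C_M\beta_s$, by Lemma \ref{lbasic}(b). Put $t_0=T^{2/3}$. The times $s\le t_0$ contribute at most
\[
C_M\int_0^{t_0}\frac{\beta_s^2}{1+s}\,ds\le C_MT^{-2-1/12}.
\]
For $s>t_0$ we treat $I_s$ and $\bar I_s$ separately. By \eqref{local} and $\wn{u_t-u_{t_0}}\le C_M/t_0$, these times contribute at most $C_Mt_0^{-2}T^{-1}=C_MT^{-7/3}$. This proves \eqref{mem1}.

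For \eqref{mem2}, split at $t_0$ again and use \eqref{local} on both parts. The result is at most $C_M\sn\xi(\beta_{t_0}+t_0^{-1}T^{-1})$. \qed

\begin{lemma}
For $t_1\le t\le S_M$, with $C_0$ independent of $M$,
\begin{align}
&w_t=Y_t+b\int_0^t\frac{\bar\eta_t}{\bar\eta_s}P_{t-s}\cJ w_s^2\,ds+o(\beta_t),\label{duh}\\
&\wn{y_t}\le C_0\sup_{s\le t}\|w_s\|_\infty+o(\beta_t).\label{ytow}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Let $c_t=-\la V'(\bar h_t)=-\frac d{dt}\log\bar\eta_t$. By \eqref{asym} and Taylor's formula, for $t\le S_M$,
\[
\la[V(h_t)-V(\bar h_t)]=-c_tw_t+bw_t^2+O\big(C_M\beta_t^2/(1+t)\big).
\]
The last term is $o(T^{-2})$. Also $|c_tw_t|\le C_M\beta_0$. By Lemma \ref{lbasic}(a), $\wn{Z_t(h_t)-Z_t(\bar h_t)}=o(T^{-2})$. Apply $\la\cJ$ to \eqref{dy} and use \eqref{mem1}. In the supremum norm we get
\[
\partial_tw_t=(\cJ-1-c_t)w_t+b\cJ w_t^2-\la\cJ Z_t(\bar h_t)+(1-\cJ)\big[c_tw_t+\la\cJ B_t\big]+o(T^{-2}).
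\]
By \eqref{A2}, the last two terms contribute at most $C_M\beta_0\log^4(2+t)+o(tT^{-2})$ to Duhamel's formula. For $t\ge t_1$ this is $o(\beta_t)$, which proves \eqref{duh}.

Since $z=y-w/\la$, equation \eqref{dy} also gives $\wn{\partial_ty_t+y_t}\le C_0\|w_t\|_\infty+C_M\beta_0$. Integrating yields \eqref{ytow}. \qed

\begin{prop}\label{pvalid}
For each $\tau<1$ there is $M$ such that w.h.p.\ $S_M>\tau T$. If the noise has profile $f$ at $x_\ga$, with $\|f\|_2\le K_d$, then
\[
W_\ga(t,r):=bT\,w_{tT}(x_\ga+\mathsf Ar)\to W_f(t,r)\quad\text{locally uniformly on }[0,\tau]\times\mathbb R^d .
\]
\end{prop}

\noindent{\bf Proof.} First fix any $M$ and suppose that the noise has profile $f$ at $x_\ga$. For $t\le\tau\wedge(S_M/T)$ the functions $W_\ga$ are uniformly bounded. Rescale \eqref{duh}, using \eqref{asym}, Lemma \ref{lbasic}(c),(e) and the local limit theorem, Lemma \ref{lwalk}(c). This gives
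\[
W_\ga(t,r)=\cK(W_\ga^2)(t,r)+\int_0^t\frac{\bar\eta_{tT}}{\bar\eta_{sT}}\Phi_\ga(t-s,x_\ga+\mathsf Ar)\,ds+o(1).
\]
By Lemma \ref{lprofile}(a) the integral is uniformly bounded and converges locally uniformly to $\cK f$. Let $X(t)=\sup_re^{-|r|}|W_\ga-W_f|(t,r)$. Subtracting \eqref{mild} gives $X(t)\le C_M\int_0^tX+o(1)$. Hence
\begin{equation}\label{X}
X(t)\to0\quad\text{uniformly for }t\le\tau\wedge(S_M/T).
\end{equation}

Now take $M>4C_0\max\{C_1,C_\tau/b\}$, and suppose that $S_M\le\tau T$ along a sequence of good outcomes. By \eqref{ytow} at time $S_M$, there are $s_\ga\le S_M$ and $x_\ga$ with
\[
|w_{s_\ga}(x_\ga)|\ge\frac M{2C_0}\beta_{s_\ga}.
\]
By Lemma \ref{lbasic}(c), $s_\ga>t_1$. Equation \eqref{duh} gives $|w_s|\le(C_1+o(1))\beta_s+C_Ms\beta_s^2$. So $s_\ga/T$ is bounded away from zero. By Lemma \ref{lprofile}(b) we may pass to a subsequence with a profile $f$. Then \eqref{X} and Lemma \ref{lpde}(a) give
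\[
\frac{bM}{2C_0}(s_\ga/T)^{1/8}\le C_\tau(s_\ga/T)^{1/4}+o(1),
\]
which contradicts the choice of $M$. Thus $S_M>\tau T$, and \eqref{X} proves the second claim. \qed

\medskip
Proposition \ref{pvalid} and Lemma \ref{lbasic}(b) prove \eqref{before}, because $D_\ga(t)\le C\max_i\wn{\one_{U_t=i}-\rho_t(i)}$ by a partition of unity.

\section{The auxiliary process}\label{s7}

Let $t_2=T/2$. By Proposition \ref{pvalid} and Lemma \ref{lbasic}(b) there is $C_2\ge1$ such that w.h.p.
\begin{equation}\label{start}
\sn{h_{t_2}-h^*}+\wn{z_{t_2}}+\wn{\eta_{t_2}}\le C_2/T .
\end{equation}
We condition on the history up to $t_2$. After $t_2$ we realize the process as in Sellke's construction for epidemics \cite{Sellke}. Each site has a new Poisson process of rate one on the half line. It receives an input whenever $h_t(x)-h_{t_2}(x)$ reaches a point of this process. Its infectious periods are independent exponential variables. Let $E_x$ be the length of the first period, counted from $t_2$ if the site is already infectious. Let $\Theta_x$ be the Poisson point with index $k-U_{t_2}(x)$, and put $\Theta_x=0$ if $U_{t_2}(x)=k$.

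Fix a smooth, concave, nondecreasing function $\chi$ with $\chi(v)=v$ for $v\le1$ and $\chi\le2$. For a {\em cap} $\theta\in[C_2/T,1]$ put
\[
\chi_\theta(v)=\theta\chi(v/\theta),\qquad F_\theta=\chi_\theta+b\chi_\theta^2 .
\]
Then $\chi_\theta(v)\le v$, and $\chi_\theta$ is nondecreasing in $\theta$. On $[-1/(2b),\infty)$ we have $0\le F_\theta'\le1+4b\theta$.

\begin{defin}{\bf The capped process.} For $t\ge t_2$ let
\[
v^\theta_t=h_{t_2}-h^*+\la\cJ\int_{t_2}^t\hat\eta_s\,ds,\qquad \xi_t=\chi_\theta(v^\theta_t)-v^\theta_{t_2}.
\]
Here $\hat\eta_t(x)=1$ during an interval of length $E_x$ which begins at the first time $s_x$ when $\xi_t(x)\ge\Theta_x$. At all other times $\hat\eta_t(x)=0$.
\end{defin}

\begin{lemma}\label{lmono}
The function $v^\theta_t$ is nondecreasing in $t$ and in $\theta$, and $v^\theta_t\le h_t-h^*$.
\end{lemma}

\noindent{\bf Proof.} Monotonicity in $t$ is clear. Let $s'_x$ be the first infection times, from $t_2$ on, for a larger cap or for the true process. The occupation time $\min\{E_x,(t-s_x)_+\}$ is nonincreasing in $s_x$. So it suffices to show that $s'_x\le s_x$ for all $x$. If this fails, take a counterexample $x$ with $s_x$ minimal. All sites infected before $s_x$ are infected at least as early in the second process. There $x$ has therefore received the amount $\Theta_x$ by time $s_x$, a contradiction. \qed

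\begin{lemma}\label{laux}
Take a deterministic list of $O(\log N)$ caps. W.h.p., for each of them there is a function $\hat Y$ with $\hat Y_{t_2}=0$ such that $v=v^\theta$ and $\tilde v=v-\hat Y$ satisfy
\begin{equation}\label{aux}
\partial_t\tilde v+\tilde v=\cJ\big[F_\theta(v)-\hat Y\big]+e,\qquad |e|\le C\theta^3+o(\theta/T),
\end{equation}
on $[t_2,2T]$. The constant $C$ here does not depend on $C_2$. Moreover
\begin{equation}\label{Yhat}
\hat Y_t=\la\int_{t_2}^tP_{t-s}\cJ\zeta\,ds+O\Big(\frac{\theta^{1/4}+o(1)}T\Big),\qquad |\hat Y_t|\le\frac{C_3}T,
\end{equation}
with $C_3$ independent of $\theta$.
\end{lemma}

\noindent{\bf Proof.} Since $\xi_t\le3\theta$, we have $\int\hat\eta_s(x)ds\le E_x\one_{\Theta_x\le3\theta}$. A site which is not infectious at $t_2$ has $\Theta_x\le3\theta$ with probability at most $3\theta$. Also $N\theta\ge N^{3/5}$. By \eqref{start} and Chernoff's bound, $\wn{\int\hat\eta_sds}\le C\theta$ with probability $1-O(1/N)$. On this event
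\[
\sn{v_t}+\sn{\xi_t}\le C\theta\qquad\text{for all }t .
\]

Let $\hat U_t$ be $U_{t_2}$ plus the number of Poisson points in $[0,\xi_t]$, truncated at $k$. In the filtration of the capped process,
\[
\hat Z_t(a)=G_{\hat U_t}(a-\xi_t)-G_{U_{t_2}}(a),\qquad \hat m_t=\one_{\hat U_t=k}-\hat\eta_t-\int_{t_2}^t\hat\eta_s\,ds
\]
are martingale fields. For bounded $a$ their sizes are at most $C\theta$. The first has an expansion of the form \eqref{rank}. Taking $a=\xi_t$ gives
\[
\hat\eta_t+\int_{t_2}^t\hat\eta_s\,ds=1-G_{U_{t_2}}(\xi_t)-\hat Z_t(\xi_t)-\hat m_t .
\]
Insert \eqref{id} at time $t_2$, with $a=h_{t_2}+\xi_t=h^*+\chi_\theta(v_t)$. Since $G(\xi)=1+O(\xi^2)$, we have in the norm $\wn\cdot$
\[
\la V(a)=b\chi_\theta(v_t)^2+O(\theta^3),\quad \int_0^{\xi_t}G=\xi_t+O(\theta^3),\quad G(\xi_t)z_{t_2}=z_{t_2}+O(\theta^3).
\]
By Lemmas \ref{lmem}, \ref{lbasic}(a) and \ref{lmart}(a) respectively, we make an error $o(\theta/T)$ when we replace $\cR_{t_2}(a)$ by $(1-\cJ)B_{t_2}$, $Z_{t_2}(a)$ by $Z_{t_2}(h^*)$, and $\hat Z_t(\xi_t)$ by $\hat Z_t(0)$.

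Now apply $\la\cJ$. Since $\la\cJ z_{t_2}=(1-\cJ)v_{t_2}$, the terms with $v_{t_2}$ cancel. We obtain
\[
\partial_tv+v=\cJ F_\theta(v)+\Xi+e,\qquad \Xi_t=\la\cJ\big[(1-\cJ)B_{t_2}-Z_{t_2}(h^*)-\hat Z_t(0)-\hat m_t\big].
\]
This is \eqref{aux} with $\hat Y_t=\int_{t_2}^tP_{t-s}\Xi_s\,ds$.

In $\hat Y$, the term with $B_{t_2}$ is $o(1/T)$ by \eqref{A2}. Replacing $-Z_{t_2}(h^*)$ by $\zeta$ costs $o(1/T)$, by Lemma \ref{lmart}(b) for the field of Lemma \ref{lbasic}(d) stopped at $t_2$. The last two terms give $O(\sqrt\theta/T)$, again by Lemma \ref{lmart}(b). Finally, Lemma \ref{lprofile}(a) bounds the integral in \eqref{Yhat} by $C/T$. \qed

\medskip
The next statement is deterministic. It uses the fact that a dose, once received, is never lost.

\begin{lemma}\label{ldouble}
For each $c_0>0$ there are $\eps_0>0$ and $C_4$ such that the following holds for small $\ga$. Suppose that $v=v^\theta$ satisfies the equation in \eqref{aux}, and that
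\[
0<\ell\le\eps_0,\qquad 4\ell\le\theta,\qquad |e|\le\eps_0\ell^2,\qquad |\hat Y|+|v_{t_2}|\le\eps_0\ell .
\]
If $v_s\ge\ell$ on $B(x,c_0\ell^{-1/2})$ and $s+C_4/\ell\le2T$, then $v_{s+C_4/\ell}\ge2\ell$ on $B(x,2c_0\ell^{-1/2})$.
\end{lemma}

\noindent{\bf Proof.} We will choose a large constant $\kappa$, and then $\eps_0$ small in terms of $\kappa$. We work with the periodic extensions to $\ga\mathbb Z^d$. Let $B=B(x,c_0\ell^{-1/2})$. As $v$ increases in time, $\tilde v\ge-\eps_0\ell$ everywhere, and $\tilde v\ge\ell/2$ on $B$ at all times after $s$.

{\em Spreading.} We have $F_\theta(v)-\hat Y\ge\min\{\tilde v,\ell\}$. Let $\mathcal H_t(x')$ be the probability that the walk with generator $\cJ-1$, started at $x'$, visits $B$ by time $t$. The function
\[
\psi_t=\tfrac\ell2\mathcal H_t-\eps_0\ell-\eps_0\ell^2t
\]
is at most $\ell/2$, and it solves $\partial_t\psi=(\cJ-1)\psi-\eps_0\ell^2$ outside $B$. Hence $X_t=(\psi_t-\tilde v_{s+t})_+$ vanishes on $B$ and at $t=0$, and satisfies $\partial_tX+X\le\cJ X$. So $X=0$. Let $s'=s+\kappa^2/\ell$. By Lemma \ref{lwalk}(d), for small $\eps_0$,
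\[
\tilde v_{s'}\ge\mu_0:=\frac{c_1\ell}{4\kappa}\qquad\text{on }B(x,\kappa\ell^{-1/2}).
\]

{\em Growth.} Let $\mu_t$ solve $\dot\mu=b\mu^2/2$, starting from $\mu_0$, until the time $t'\le C\kappa/\ell$ when it reaches $3\ell$. For small $\eps_0$ we have $|\hat Y|\le\mu_0/4$, $|e|\le b\mu_0^2/16$ and $\mu+\hat Y\le\theta$. Therefore
\[
\dot\mu+\mu\le\cJ[F_\theta(\mu+\hat Y)-\hat Y]+e .
\]
On $[-1/(2b),\mu+\hat Y]$ the derivative of $F_\theta$ is at most $1+4b\mu$. So $X_t=(\mu_t-\tilde v_{s'+t})_+$ satisfies $\partial_tX+X\le(1+4b\mu)\cJ X$. Since $\exp(4b\int_0^{t'}\mu)=(3\ell/\mu_0)^8$, we get
\[
X_{t'}\le C\kappa^8P_{t''}X_0,\qquad t''=\int_0^{t'}(1+4b\mu)\le C\kappa/\ell .
\]
Here $X_0\le\ell$, and $X_0$ vanishes on $B(x,\kappa\ell^{-1/2})$. By \eqref{A3}, $X_{t'}\le C\kappa^8e^{-c\kappa}\ell$ on the ball of half that radius. Choose $\kappa\ge\max\{1,4c_0\}$ so large that this is at most $\ell/2$. Then $v_{s'+t'}\ge3\ell-\ell/2-\eps_0\ell\ge2\ell$ on that ball. \qed

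\section{Proof of Theorem \ref{main}: breakdown after time $T$}\label{s8}

Let $\tau=1+\eps/2$ and let $\Lambda$ be large. Take $f$ and $t_*$ from Lemma \ref{lpde}(b), and $x_\ga$ from Lemma \ref{lprofile}(c).

\medskip
{\bf Nucleation.} In this step, ``locally'' means uniformly for $t\in[t_2,t_*T]$ and for $\mathsf A^{-1}(x-x_\ga)$ in any compact set. On the fundamental domain centered at $x_\ga$ define
\[
\phi_t(x)=\frac1{bT}\,v_f\big(t/T,\mathsf A^{-1}(x-x_\ga)\big),\qquad
\psi_t=P_{t-t_2}v_{t_2}+\hat Y_t+b\int_{t_2}^tP_{t-s}\cJ\phi_s^2\,ds .
\]
Whatever the cap, $|\psi|\le C_f/T$ for a constant $C_f\ge C_2$. We use the cap $\theta_*=C_f/T$, so that $F_{\theta_*}(\psi)=\psi+b\psi^2$.

Multiply the three terms of $\psi$ by $bT$ and rescale. By Proposition \ref{pvalid}, \eqref{asym}, \eqref{Yhat} and Lemma \ref{lwalk}(c), they converge locally to the three terms of Duhamel's formula for \eqref{pde} started at time $1/2$. Hence $\psi-\phi=o(1/T)$ locally. By \eqref{aux}, the function $X=(\psi-v^{\theta_*})_+$ satisfies
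\[
\partial_tX+X\le(1+4b\theta_*)\cJ X+b\cJ|\phi^2-\psi^2|+|e|,\qquad X_{t_2}=0 .
\]
The source is $O(T^{-2})$ everywhere and $o(T^{-2})$ locally. The semigroup is $e^{4b\theta_*t}P_{(1+4b\theta_*)t}$, and $\theta_*T$ is bounded. So $X=o(1/T)$ locally, by \eqref{A3}. We conclude that
\[
v^{\theta_*}_{t_*T}\ge\ell_0:=\frac\Lambda{2bT}\qquad\text{on }B(x_\ga,c_0\ell_0^{-1/2}),
\]
where $c_0>0$ depends neither on $\Lambda$ nor on $\eps$.

\medskip
{\bf Growth and transport.} Let $\ell_j=2^j\ell_0$ and $\theta_j=\max\{\theta_*,4\ell_j\}$. Take $\Lambda$ so large that $(C_2+C_3)/T\le\eps_0\ell_0$. If $\theta_j=\theta_*$, then $e=o(T^{-2})$. Otherwise $|e|\le C\ell_j^3+o(\ell_j^2)$. So there is a constant $\ell^*>0$, independent of $\Lambda$ and $\eps$, such that Lemma \ref{ldouble} applies to $(\ell_j,\theta_j)$ whenever $\ell_j\le\ell^*$.

We apply it repeatedly, and use Lemma \ref{lmono} to pass from one cap to the next. After an additional time of at most $\sum_jC_4/\ell_j\le4bC_4T/\Lambda$ we reach a level $\ell\in(\ell^*/2,\ell^*]$. For large $\Lambda$ this time is less than $\eps T/4$.

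We then keep $\ell$ and the cap fixed. Each further application of Lemma \ref{ldouble} takes a bounded time, and lets us move the center of the ball by up to $c_0\ell^{-1/2}$. Since $|x_\ga|=o(T)$, the ball covers the origin after a time $o(T)$. By Lemma \ref{lmono} and \eqref{start}, w.h.p.
\begin{equation}\label{dose}
h_{(1+\eps)T}(0)-h_{t_2}(0)\ge\ell^*/3 .
\end{equation}

{\bf From the dose to the densities.} Suppose that $D_\ga\le\delta$ on $[t_2,(1+\eps)T]$. We show that, outside an event of vanishing probability, this contradicts \eqref{dose} if $\delta$ is a small enough constant. Put
\[
\nu_t(Q)=\langle\one_Q,u_t-u_{t_2}\rangle,\qquad B'=B(0,R),\qquad B''=B(0,4R).
\]

We first compare $\nu_t(B')$ with $\nu_t(B'')$. Partition $\mathbb R^d$ into small equal cubes. Join $Q$ and $Q'$ if $J(x-x')\ge c$ for all $x\in Q$ and $x'\in Q'$. If $c$ and the side are small, then any two adjacent cubes are linked in two steps, since $J$ is even. So this graph is connected. Only a fixed finite set of cubes will be used.

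By \eqref{before} and the Glivenko--Cantelli theorem, w.h.p.\ each of these cubes contains at least $(ca-o(1))N$ sites with
\[
U_{t_2}(x)=k-1,\qquad\Theta_x\le a,\qquad E_x\ge1,
\]
simultaneously for all $a\in[0,1]$. If $Q'$ is joined to $Q$, then $h_t-h_{t_2}\ge c\nu_t(Q)$ on $Q'$. Take $a=\min\{1,c\nu_t(Q)\}$. Each of the above sites in $Q'$ either has $u_t-u_{t_2}\ge1$, or is infectious at time $t$. There are at most $C\delta N$ sites of the second kind, since $D_\ga(t)\le\delta$ and $\bar\eta_t=o(1)$. Hence $\nu_t(Q')\ge c\min\{1,\nu_t(Q)\}-C\delta$. Following chains from the cubes which meet $B''$ to a cube inside $B'$, we obtain
\begin{equation}\label{harnack}
\nu_t(B')\ge c_2\min\{1,\nu_t(B'')\}-C\delta .
\end{equation}
By \eqref{dose} there is a constant $c_3\in(0,c_2/2)$ such that $\nu_{t'}(B')=c_3$ at some time $t'\le(1+\eps)T$. For small $\delta$, \eqref{harnack} then gives $\nu_{t'}(B'')\le1$.

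Let $\varphi\ge0$ be smooth, equal to $1$ on $B(0,2R)$ and supported in $B(0,3R)$. Let $n_s=\one_{U_s=k-2}-\one_{U_s=k-1}$. By Dynkin's formula and the symmetry of $J$,
\[
\langle\varphi,\one_{U_{t'}=k-1}-\one_{U_{t_2}=k-1}\rangle=\la\int_{t_2}^{t'}\langle\cJ(\varphi n_s),\eta_s\rangle\,ds+o(1)
\]
w.h.p., because the supremum of the martingale term has second moment $O(T/N)$. The left side is at most $C\delta+o(1)$. For $s\ge t_2$ we have $\rho_s(k-2)-\rho_s(k-1)=2b/\la+o(1)$. So $D_\ga(s)\le\delta$ implies
\[
\la\cJ(\varphi n_s)\ge b\one_{B'}-C\delta\one_{B''}.
\]
We arrive at $bc_3\le C\delta+o(1)$. This is false for a small constant $\delta=\delta_0$, which does not depend on $\eps$. This proves \eqref{after} and Theorem \ref{main}. \qed

\section{Extension to small tori}\label{s9}

\noindent{\bf Proof of Theorem \ref{small}.} Now $N^{1/5}\le T\le N^{2/(8-d)-c}$ for some $c>0$. We replace the horizon $2T$ by $(\tau+2)T$. Apart from the bounds $N^{1/5}\le T\le N^{2/5}$, the values of $T$ and $L$ entered the estimates above only through Lemmas \ref{lmart}(b) and \ref{lprofile}. We give substitutes for these two statements. Fix $\eps>0$.

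In Lemma \ref{lmart}(b), write the kernel as $(\Gamma_s-L^{-d})+L^{-d}$. By \eqref{A1} the proof of that lemma applies to the first part. It gives $o(\sqrt q\,\beta_t)$, since now $(\log N/N)^{1/2}=o(T^{d/4-2})$.

The second part involves only the spatial mean of the field. This is a martingale with variance at most $Cq/(NL^d)\le CqT^{-4}$. By Doob's inequality its supremum exceeds $C_\eps q^{1/4}T^{-2}$ with probability at most $C\sqrt q/C_\eps^2$. We use a bounded number of fields besides those of Lemma \ref{laux}, and the caps other than $\theta_*$ form a geometric sequence. So these probabilities add up to at most $\eps$ if $C_\eps$ is large. Outside the corresponding events, Lemma \ref{lmart}(b) holds with $C_\eps q^{1/4}$ in place of $C\sqrt q$, after enlarging $C_\eps$. This suffices for Lemmas \ref{lbasic}(e) and \ref{laux}. The constants $C_1,C_2,C_3$ now depend on $\eps$ and $\tau$, but $\ell^*$ and $\delta_0$ do not.

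The same splitting of the kernel and Bernstein's inequality give, w.h.p.,
\[
\Phi_\ga(s,x)=\mathcal N_\ga+o(s^{-d/4}),\qquad \mathcal N_\ga=\frac{\la bT^2}{NL^d}\sum_{x\in\Om_\ga}\zeta(x).
\]
By the central limit theorem $\mathcal N_\ga$ converges in law to $\mathcal N$. Discarding a further probability $\eps$, we may assume $|\mathcal N_\ga|\le C_\eps$. The profiles are then the limit points $f$ of $\mathcal N_\ga$, regarded as constant functions. For constant $f\le0$ the solution of \eqref{pde} is global. For constant $f>0$ it is $v_f(t)=-\sqrt f\cot(\sqrt f\,t)$, which blows up at time $\pi/\sqrt f$.

Suppose first that $-C_\eps\le\mathcal N_\ga\le\pi^2/\tau^2-\eps$. Then $|W_f(t)|\le Ct$ on $[0,\tau]$, uniformly over the possible profiles. The proof of Proposition \ref{pvalid}, with this bound in place of Lemma \ref{lpde}(a), gives $D_\ga=O(1/T)$ up to time $\tau T$.

Suppose next that $\pi^2/\tau^2+\eps\le\mathcal N_\ga\le C_\eps$. Take $t_2=T/\sqrt{C_\eps}$. This lies before every possible blow-up time, so the same argument gives \eqref{start} and the convergence to $W_f$ at that time. For each large $\Lambda$, the function $v_f$ reaches $\Lambda$ everywhere before the time $\pi(\pi^2/\tau^2+\eps)^{-1/2}<\tau$. This replaces Lemma \ref{lpde}(b). The argument of Section \ref{s8} applies with $x_\ga=0$, and with one cap $\theta_*$ for all these $f$. It gives $\sup_{t\le\tau T}D_\ga(t)>\delta_0$. Letting $\eps\to0$ completes the proof. \qed

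\appendix

\section{Random walk estimates}\label{aA}

Let $\mathcal X_t$ be the walk on $\ga\mathbb Z^d$ with generator $\cJ-1$. Define $\Gamma_t$ by $P_t\cJ f(x)=N^{-1}\sum_{x'\in\Om_\ga}\Gamma_t(x-x')f(x')$.

\begin{lemma}\label{lwalk}
The following statements hold for small $\ga$.

(a) With $Q$ running over the unit cubes of the torus,
\begin{align}
&\sum_Q\sup_Q\Gamma_t\le C,\qquad\|\Gamma_t-L^{-d}\|_\infty\le C(1+t)^{-d/2},\label{A1}\\
&\|P_t(1-\cJ)f\|_\infty\le C\,\frac{\log^3(2+t)}{1+t}\,\|f\|_\infty .\label{A2}
\end{align}

(b) For $a,t>0$,
\begin{equation}\label{A3}
\mathbb P\big[|\mathcal X_t-\mathcal X_0|\ge a\big]\le C\exp(-c\min\{a^2/t,a\}).
\end{equation}

(c) The kernel of $P_{sT}\cJ$ on $\ga\mathbb Z^d$, rescaled by $\mathsf A$, converges to the kernel of $e^{s\Delta}$ in $L^\infty$ and in $L^1$. The convergence is uniform for $s$ in compact subsets of $(0,\infty)$.

(d) Given $c_0>0$, there is $c_1\in(0,1)$ with the following property. Let $\kappa\ge1$, and let $\ell$ be small in terms of $\kappa$. From any site of $B(x,\kappa\ell^{-1/2})$ the walk visits $B(x,c_0\ell^{-1/2})$ by time $\kappa^2/\ell$ with probability at least $c_1/\kappa$.
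\end{lemma}

\noindent{\bf Proof.} Statement (b) is Bernstein's inequality. Let $\hat J(\nu)$, $|\nu|_\infty\le\pi/\ga$, be the symbol of $\cJ$. By Poisson summation and Taylor's formula, uniformly in small $\ga$,
\[
|\hat J(\nu)|\le C(1+|\nu|)^{-4},\quad 1-\hat J(\nu)\ge c\min\{1,|\nu|^2\},\quad 1-\hat J(\nu)=\tfrac12\nu\cdot\Sigma_\ga\nu+O(|\nu|^4),
\]
where $\Sigma_\ga\to\Sigma$. Summing $|\hat J|e^{-t(1-\hat J)}$ over the nonzero modes gives the second bound in \eqref{A1}. The first holds because $\Gamma_t$ is a mixture of periodized translates of $J/\langle J,1\rangle$. Fourier inversion and dominated convergence give (c) in $L^\infty$, and Scheff\'e's lemma gives it in $L^1$.

The operator $P_t-e^{-t}$ has symbol $e^{-t}(e^{t\hat J}-1)$. This is bounded by $e^{-ct|\nu|^2}$ for $|\nu|\le1$, and by $t|\hat J|e^{-ct}$ otherwise. So the kernel of $(1-\cJ)(P_t-e^{-t})$ on $\ga\mathbb Z^d$ is bounded by $C(1+t)^{-1-d/2}$. Sum this bound over the ball of radius $C\sqrt{1+t}\log(2+t)$, and use (b) outside it. This gives \eqref{A2}.

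For (d), by the invariance principle it suffices to prove the bound for Brownian motion and open balls. A linear change of variables reduces this to standard Brownian motion. In $\mathbb R^3$, from distance $r>a$, it hits the ball of radius $a$ by time $t$ with probability $\frac ar\,\mathbb P[|\mathcal N|\ge(r-a)/\sqrt t]$. For fixed $a$, $r\le C\kappa$ and $t=\kappa^2$, this is at least $c/\kappa$. The cases $d=1,2$ follow by projection. \qed

\section{The limit equation}\label{aB}

\noindent{\bf Proof of Lemma \ref{lpde}.} Contraction in \eqref{mild} shows that $K_d>0$. For finiteness we use the classical test function argument for blow-up. Let $\varphi$ be the fourth power of a nonzero function in $C_c^\infty((0,1)\times\mathbb R^d)$. If $t_f>1$, then
\[
\iint\varphi f=-\iint\big[v_f(\partial_t+\Delta)\varphi+\varphi v_f^2\big]\le\iint_{\varphi>0}\frac{((\partial_t+\Delta)\varphi)^2}{4\varphi}<\infty .
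\]
This fails for a suitable $f\in L^2$, so $K_d<\infty$.

Equation \eqref{mild} has the scaling property
\[
\tau W_f(\tau t,\sqrt\tau\,r)=W_{f_\tau}(t,r),\qquad f_\tau=\tau^2f(\sqrt\tau\,\cdot),\qquad\|f_\tau\|_2=\tau^{2-d/4}\|f\|_2 .
\]
So for $\tau<1$ the functions $W_f$ with $\|f\|_2\le K_d$ are uniformly bounded on $[0,\tau]$. Inserting this in \eqref{mild} gives (a).

For $\tau\in(1,2)$ choose $A<K_d$ with $\tau^{2-d/4}A>K_d$. For each $\Lambda$ there is then some $f$ with $\|f\|_2\le A$ such that $\|W_f(t)\|_\infty$ first reaches $2\Lambda$ at a time $t_*\le\tau$. Let $\Lambda$ be large. Then $t_*>3/4$ by (a). Since $W_f\ge\cK f\ge-C$, we have $\sup_rW_f(t_*,r)=2\Lambda$. Put $s=t_*-1/(16\Lambda)$. By \eqref{mild},
\[
\big|W_f(t_*)-(s/t_*)^2e^{(t_*-s)\Delta}W_f(s)\big|\le\Lambda/4+C .
\]
The subtracted function has Lipschitz constant at most $C\Lambda^{3/2}$. Translate $f$ so that $W_f(t_*,0)\ge2\Lambda-1$. If $c$ is small, then $W_f(t_*,\cdot)\ge5\Lambda/4-C$ on $B(0,c\Lambda^{-1/2})$. For large $\Lambda$ this gives (b). \qed

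\end{document}
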